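# Optimal Pass/Fail Testing: An Oral Exam Saves Fewer than Half the Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly how many questions an examiner can save by adapting to a student's answers when the outcome is pass or fail. The setting covers independent topics with any passing threshold, and the Rasch model with any finite question bank. Every oral exam of $b$ questions is matched, at all levels of knowledge simultaneously, by a lottery over two written exams of at most $2b-1$ questions. For no $b$ can this number be lowered. The proof also shows that some optimal written exam uses questions of consecutive difficulty, which gives an exact polynomial-time algorithm. We extend the comparison to grades, unequal costs and committees.

## 1. Introduction

A licensing board can print one paper for all candidates, or it can let a computer choose each question after seeing the previous answer. A department that weighs a written qualifying exam against an oral one faces the same choice. The adaptive format is harder to run and harder to defend as fair, but it is shorter. How much shorter can it be?

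Munie and Shoham (2008) posed the choice of format as a decision problem. On general Bayesian networks, they showed that the best written exam is hard to approximate and that an oral exam can be almost maximally better. Their one exact algorithm concerns written exams on independent topics, when passing requires knowing every topic.

We settle the comparison for independent topics with any threshold, and for the Rasch model, a standard model of educational testing. **A written exam of $2b-1$ questions can match any oral exam of $b$ questions.** This guarantee has four features: (a) it is exact for every finite bank and every budget, (b) it holds for each level of student separately, and hence for every prior, (c) the written exam is a majority vote on questions of consecutive difficulty, and (d) the number $2b-1$ is best possible.

Section 2 sets up the model, and Section 3 reviews earlier work. In Section 4 we prove the underlying structure theorem and use it to compute optimal written exams. In Section 5 we derive the bound $2b-1$, show that it is tight, and show that it becomes exponential if questions may differ in discrimination. Section 6 treats grades and unequal costs. Section 7 treats multiple professors and multiple students.

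## 2. The Model

An instance has the following parts:

- $n$ questions with answers $X_1,\dots,X_n\in\{0,1\}$, where $1$ means right, and the total $S=\sum_i X_i$;
- parameters $0<p_1\le\dots\le p_n<1$, which order the questions from hardest to easiest;
- a hidden *level* $\omega$, with an arbitrary prior;
- a budget of $b\ge1$ questions;
- a *cut* $c$, and an integrable utility $u$ whose gain from passing, $\Delta(\omega)=u(\text{pass},\omega)-u(\text{fail},\omega)$, is nonpositive for $\omega<c$ and nonnegative for $\omega\ge c$.

Let $P$ be the distribution under which the $X_i$ are independent with means $p_i$. The level determines the distribution of the answers in one of two ways.

In a *count network*, the level is a number $s\in\{0,\dots,n\}$, and the answers follow $P(\cdot\mid S=s)$. If the prior is the distribution of $S$ under $P$, this is a *simple network* in the sense of Munie and Shoham: the topics are independent and each question reveals one of them. Their *threshold utility* is $1$ for a correct verdict on whether $S\ge\theta n$, and $0$ otherwise. Other priors give correlated topics.

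In a *Rasch network* (Rasch 1960), the level is an ability $a\in\mathbb R$. Given $a$, the answers are independent, and question $i$ is answered correctly with odds $e^a p_i/(1-p_i)$.

Results apply to both kinds of network unless we say otherwise.

An *oral exam* asks distinct questions one at a time, choosing each in light of the earlier answers, and then gives a verdict. It may be randomized. A *written exam* fixes its questions in advance. Let $\pi_T(\omega)$ be the probability that exam $T$ passes a student of level $\omega$.

**Definition 1.** *Exam $W$ dominates exam $T$ at the cut $c$ if $\pi_W(\omega)\le\pi_T(\omega)$ for all $\omega<c$, and $\pi_W(\omega)\ge\pi_T(\omega)$ for all $\omega\ge c$.*

In words, no student is more likely to be misjudged by $W$ than by $T$. The expected utility of $T$ is a constant plus $E[\Delta(\omega)\pi_T(\omega)]$. So $W$ has at least the expected utility of $T$, for every prior and every utility with that cut. If $W$ is a lottery over two exams, then for each prior and utility one of the two does at least as well as $T$.

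## 3. Related Work

Three lines of work bear on the problem. Research on the value of information supplies the objective. Psychometrics has compared the two formats by simulation and asymptotics. Stochastic function evaluation has exact adaptivity gaps, but for exams that make no errors.

Munie and Shoham (2008) show that a greedy rule gives the optimal written exam in simple networks when $\theta=1$. Theorem 7 covers every threshold, prior and utility in our model. Heckerman, Horvitz, and Middleton (1993) approximate the value of a set of tests using the central limit theorem. Krause and Guestrin (2009) give exact algorithms for chains with local rewards, and prove hardness on polytrees.

Experiments on adaptive testing often report savings of about one half; see Kingsbury and Weiss (1980) and Weiss (1982). The usual advice for a written pass/fail test, to use the questions most informative near the cut, rests on large-sample approximations (Lord 1980). The optimality results of Bartroff, Finkelman, and Lai (2008) and Chang and Ying (2009) are also asymptotic. Lord's (1971) flexilevel test is one particular oral exam that draws $b$ questions from an ordered list of $2b-1$. A general oral exam can draw on $2^b-1$ questions, and we know of no earlier exact comparison with all such exams.

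When a threshold of independent bits must be determined with certainty, the best fixed order of queries can cost more in expectation than the best adaptive one. The worst ratio is $3/2$ for unit costs (Grammel et al. 2022; Plank and Schewior 2024) and $2$ in general (Nielsen, Rohwedder, and Schewior 2025). These bounds do not address the accuracy attainable within a budget. Our tightness example reuses the instance of Plank and Schewior.

The main proof borrows two classical ideas. Claim 3 is a polynomial form of knot insertion for B-splines (de Boor 1978; Boehm 1980). Claim 4 is the monotone likelihood ratio argument of Karlin and Rubin (1956). We prove both in the form needed. The shape of the result, in which extra resources replace a cleverer mechanism, follows Bulow and Klemperer (1996).

## 4. Analyzing Written Exams

We first introduce a small family of written exams. We then show that it dominates a large class of oral exams, and that it contains an optimal written exam.

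### Windows

Fix integers $t,f\ge1$. Extend the bank by $f$ dummy questions, numbered $1-f,\dots,0$, with $p_i=0$. Add also $t$ dummy questions, numbered $n+1,\dots,n+t$, with $p_i=1$. Dummies have known answers, cost nothing, and do not count toward $S$. Let $I=\{1-f,\dots,n+t\}$.

For $0\le j\le n+1$, the *$(t,f)$-window* $W_j$ is the written exam on questions
$$j-f+1,\ \dots,\ j+t-1$$
that passes the student if at least $t$ of them are right. It asks at most $t+f-1$ real questions. The window $W_0$ contains $f$ wrong dummies and fails everyone. The window $W_{n+1}$ contains $t$ right dummies and passes everyone.

We describe exams by polynomials. For an event $F$, let
$$G[F]=E_P\big[\mathbf 1_F\,y^{\,n-S}z^{S}\big].$$
Write $G[T]$ when $F$ is the event that exam $T$ passes the student. For a homogeneous polynomial $G$ of degree $n$, put
$$\langle G\rangle_s=\frac{\text{coefficient of }y^{n-s}z^s\text{ in }G}{P(S=s)},\qquad \langle G\rangle_a=\frac{G(1,e^a)}{E_P[e^{aS}]}$$
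in count and Rasch networks respectively. Both expressions are linear in $G$, and $\pi_T(\omega)=\langle G[T]\rangle_\omega$.

Let $\ell_i=(1-p_i)y+p_iz$. For a set $J\subseteq I$ of size $t+f$, let
$$R_J=\prod_{i\in I\setminus J}\ell_i,$$
which has degree $n$. The intervals of size $t+f$ in $I$ are $J_j=\{j-f+1,\dots,j+t\}$ for $0\le j\le n$. We abbreviate
$$R_j=R_{J_j}=\prod_{i\le j-f}\ell_i\ \prod_{i>j+t}\ell_i .$$

**Claim 2.** *Let $|J|=t+f$. Suppose that $F$ depends only on the answers in $J$, and implies that exactly $t$ of them are right. Then $G[F]=P(F)R_J$.*

*Proof.* Counting the dummies, we have
$$y^fz^t\cdot y^{n-S}z^S=\prod_{i\in I}y^{1-X_i}z^{X_i}.$$
On $F$, the factors with $i\in J$ multiply to $y^fz^t$. The product of the other factors is independent of $F$ and has expectation $R_J$. □

**Claim 3.** *Every $R_J$ is a convex combination of $R_0,\dots,R_n$. If $p_1<\dots<p_n$, then $R_0,\dots,R_n$ are linearly independent.*

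*Proof.* Let $i_-$ and $i_+$ be the least and greatest elements of $J$. We use induction on $i_+-i_-$. If $J$ is an interval, there is nothing to prove. Otherwise choose $k\notin J$ with $i_-<k<i_+$. Since $p_{i_-}\le p_k\le p_{i_+}$, we have $\ell_k=\lambda\ell_{i_-}+(1-\lambda)\ell_{i_+}$ for some $\lambda\in[0,1]$. Substituting for the factor $\ell_k$ of $R_J$ gives
$$R_J=\lambda R_{J-i_-+k}+(1-\lambda)R_{J-i_++k}.$$
Both new sets span a shorter range than $J$, which completes the induction.

Now let the parameters be distinct. Suppose that $\sum_j\alpha_jR_j=0$, and let $j$ be the first index with $\alpha_j\ne0$. Cancel the common factor $\prod_{i\le j-f}\ell_i$. All later terms are still divisible by $\ell_{j-f+1}$, so $\ell_{j-f+1}$ divides $\prod_{i>j+t}\ell_i$. This is impossible, because $p_i>p_{j-f+1}$ for all $i>j+t$. □

The next claim will be used for two different sequences of polynomials.

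**Claim 4.** *Let $Q_0,\dots,Q_N$ be products of $n$ factors of the form $(1-p)y+pz$ with $p\in[0,1]$. Suppose that each $Q_{j+1}$ arises from $Q_j$ by weakly lowering $p$ in one factor. Let $V_0,\dots,V_{N+1}$ and $T$ be exams with*
$$G[V_k]=\sum_{j<k}\gamma_jQ_j,\qquad G[T]=\sum_j u_jQ_j,\qquad 0\le u_j\le\gamma_j.$$
*Then at every cut, $T$ is dominated by a lottery over two consecutive exams $V_k,V_{k+1}$.*

*Proof.* Put $r_j(\omega)=\langle Q_j\rangle_\omega\ge0$. We first show that
$$r_i(\omega)\,r_j(\omega')\le r_i(\omega')\,r_j(\omega)\qquad\text{for } i<j \text{ and } \omega<\omega'. \tag{1}$$
Write $Q_j=H\cdot((1-p)y+pz)$ and $Q_{j+1}=H\cdot((1-p')y+p'z)$, where $p\ge p'$. In a Rasch network, $r_j(a)/r_{j+1}(a)$ is then positive and nondecreasing in $a$, which gives (1).

In a count network, let $h_s$, $A_s$ and $B_s$ be the coefficients of $H$, $Q_j$ and $Q_{j+1}$, indexed by the power of $z$. The sequence $h$ is the distribution of a sum of independent bits, so it is log-concave with no internal zeros. Hence for $s<s'$,
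$$A_{s'}B_s-A_sB_{s'}=(p-p')(h_sh_{s'-1}-h_{s-1}h_{s'})\ge0 .$$
The coefficient sequences of $Q_0,\dots,Q_N$ are therefore probability distributions that decrease in the likelihood ratio order. That order is transitive, so (1) follows.

For $\lambda\in[0,N+1]$, let $V_\lambda$ be the lottery that uses $V_{\lceil\lambda\rceil}$ with probability $\lambda-\lfloor\lambda\rfloor$ and $V_{\lfloor\lambda\rfloor}$ otherwise. Then
$$D_\lambda:=\pi_{V_\lambda}-\pi_T=\sum_j d_jr_j,$$
where $d_j\ge0$ for $j<\lfloor\lambda\rfloor$ and $d_j\le0$ for $j>\lfloor\lambda\rfloor$. Split the sum as $D^+-D^-$ according to the sign of $d_j$. Every positive coefficient precedes every negative one, so (1) gives
$$D^+(\omega)D^-(\omega')\le D^+(\omega')D^-(\omega)\qquad\text{for }\omega<\omega'.$$
Consequently there is no pair $\omega<\omega'$ with $D_\lambda(\omega)>0>D_\lambda(\omega')$.

It follows that the sets
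$$\{\lambda: D_\lambda(\omega)>0\text{ for some }\omega<c\},\qquad \{\lambda: D_\lambda(\omega')<0\text{ for some }\omega'\ge c\}$$
are disjoint. Both are open in $[0,N+1]$. The first omits $0$ and the second omits $N+1$. Since the interval is connected, some $\lambda$ lies in neither set, and this $V_\lambda$ dominates $T$. □

### A Structure Theorem

We can now compare windows with exams that choose their questions in an arbitrary way.

**Theorem 5.** *Let $T$ be an oral exam that never receives more than $t$ right answers and never receives more than $f$ wrong answers. At every cut, $T$ is dominated by a lottery over two consecutive $(t,f)$-windows.*

*Proof.* We expand both the windows and $T$ in terms of $R_0,\dots,R_n$.

The windows $W_j$ and $W_{j+1}$ disagree exactly when their common questions contain $t-1$ right answers and $X_{j-f+1}\ne X_{j+t}$. In both of the ways this can happen, $J_j$ contains exactly $t$ right answers. By Claim 2,
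$$G[W_{j+1}]-G[W_j]=\gamma_jR_j,$$
where
$$\gamma_j=(p_{j+t}-p_{j-f+1})\;P\Big(\sum_{i=j-f+2}^{j+t-1}X_i=t-1\Big)\ge0 .$$
Since $W_0$ fails everyone,
$$G[W_k]=\sum_{j<k}\gamma_jR_j. \tag{2}$$

Suppose first that $T$ is deterministic and that $p_1<\dots<p_n$. Consider a complete transcript of $T$ with $v\le t$ right answers and $w\le f$ wrong answers. Let $J$ consist of the questions asked, $t-v$ right dummies and $f-w$ wrong dummies. The event that this transcript occurs satisfies the hypothesis of Claim 2. By Claim 3, its polynomial is a nonnegative combination of $R_0,\dots,R_n$.

Sum these polynomials over the passing transcripts and over the failing transcripts. We obtain $\sum_j u_jR_j$ and $\sum_j u'_jR_j$ respectively, with $u_j,u'_j\ge0$. Together they give the polynomial of the sure event, which is $G[W_{n+1}]=\sum_j\gamma_jR_j$. Linear independence forces $u_j+u'_j=\gamma_j$. Thus
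$$G[T]=\sum_ju_jR_j,\qquad 0\le u_j\le\gamma_j. \tag{3}$$

If some parameters coincide, keep the decision tree fixed and approach $p$ through strictly increasing vectors. The quantities $G[T]$, $R_j$ and $\gamma_j$ are continuous in $p$, and the $u_j$ stay in $[0,1]$. Passing to a convergent subsequence gives (3) again. For a randomized exam, (3) follows by averaging.

Finally, $R_{j+1}$ arises from $R_j$ by replacing the factor $\ell_{j+t+1}$ with $\ell_{j-f+1}$. So Claim 4 applies to (2) and (3). □

The numbers $\gamma_j\langle R_j\rangle_\omega$ sum to one, so they describe an imaginary experiment with $n+1$ outcomes. Equation (3) says that this single experiment can reproduce the verdict of every oral exam in the class. Equation (2) says that its threshold rules can be carried out by written exams.

One consequence is that adaptivity has no value at all if the exam asks $b$ questions and passes on $t$ right answers. Such an exam can stop at its $t$-th right or $(b+1-t)$-th wrong answer, so it is dominated by windows of the same length $b$.

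### An Exact Algorithm

To apply this to written exams, we recall why a pass mark is the best way to score them.

**Claim 6.** *Fix a set $A$ of questions, and let $w$ be the number of wrong answers in $A$. Every way of scoring $A$ is dominated by a rule "pass if $w+\xi<\lambda$", where $\lambda\in[0,|A|+1]$ and $\xi$ is an independent uniform number in $[0,1)$.*

*Proof.* Let $Q_j=y^jz^{|A|-j}\prod_i\ell_i$, where the product is over the real questions outside $A$. The polynomial of an answer pattern on $A$ with $j$ wrong answers is its probability under $P$ times $Q_j$. So every scoring rule has polynomial $\sum_ju_jQ_j$ with $0\le u_j\le\gamma_j:=P(w=j)$. Apply Claim 4, taking $V_k$ to be the rule "pass if $w<k$". □

**Theorem 7.** *Let $b\le n$. For every prior and utility, some optimal written exam with budget $b$ is a $(t,b+1-t)$-window with $1\le t\le b$. If the prior is given as a finite list, such an exam can be found in polynomial time.*

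*Proof.* Extra questions never hurt. By Claim 6, some optimal exam therefore has $b$ questions and passes the student on at least $t$ right answers, for some $0\le t\le b+1$. If $t=0$ or $t=b+1$, its verdict is constant and agrees with an extreme window. Otherwise, ask its questions in turn, stopping at the $t$-th right or $(b+1-t)$-th wrong answer. By Theorem 5, some $(t,b+1-t)$-window is at least as good.

There are $b(n+2)$ candidates. Their polynomials can be computed from (2), and their expected utilities by summing $\Delta(\omega)\langle G[W]\rangle_\omega$ against the prior. Here the input numbers are rational, and an ability $a$ is specified by $e^a$. □

## 5. From Oral to Written Exams

An oral exam need not be scored by counting right answers. Its budget still limits the number of answers of each kind, and that is all Theorem 5 requires. This gives our main result.

**Theorem 8.** *At every cut, every oral exam with budget $b$ is dominated by a lottery over two consecutive $(b,b)$-windows. In particular, for every prior and utility, a single written exam of at most $2b-1$ questions is at least as good as the optimal oral exam with budget $b$.*

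*Proof.* The oral exam receives at most $b$ right and at most $b$ wrong answers. Apply Theorem 5 with $t=f=b$. □

To find this written exam, one need only compare $n+2$ windows. The optimal oral exam never has to be computed.

### Separation

Not one of the $2b-1$ questions can be spared.

**Theorem 9.** *For every $b$, there is a simple network with threshold utility and $\theta=1/2$ in which an oral exam with budget $b$ is strictly better than every written exam with budget $2b-2$. There is also a Rasch network with this property.*

*Proof.* Take $b-1$ hard questions with $p_i=\delta$, one middle question with $p_i=1/2$, and $b-1$ easy questions with $p_i=1-\delta$. Passing is correct when $S\ge b$. Call a right answer to a hard question, or a wrong answer to an easy one, a surprise.

The oral exam starts with the middle question. After a right answer, it asks the easy questions and passes the student if all are right. After a wrong answer, it asks the hard questions and passes the student if any is right. Its verdict is correct whenever the full answer vector has at most one surprise. So its error probability is at most $2b^2\delta^2$.

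A written exam with budget $2b-2$ omits some question $i$. There are two answer vectors that differ only at $i$, have totals $b-1$ and $b$, and contain at most one surprise each. The exam cannot tell them apart, so its error probability is at least $\frac{\delta}{2}(1-\delta)^{2b}$. For small $\delta$ this exceeds $2b^2\delta^2$.

For a Rasch network, keep these parameters, make the abilities $\pm\ln2$ equally likely, and reward a correct verdict on the sign. Under $P$, the totals $S$ and $n-S$ have the same distribution, so the likelihood ratio of a full answer vector is $2^{2S-n}$. The best verdict given all answers is again to pass when $S\ge b$. Departing from it at a vector $x$ costs $P(x)$ times a factor between two positive constants that depend only on $b$. The oral exam therefore loses $O(\delta^2)$, and every shorter written exam loses $\Omega(\delta)$. □

### Unequal Discrimination

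One might suspect that Theorem 8 needs only a single ability and conditionally independent answers. That is false already in the two-parameter logistic model, where the log-odds of a right answer are $\alpha_i(a-d_i)$ and the discriminations $\alpha_i>0$ may differ.

**Theorem 10.** *For every $b\ge2$, there is a two-parameter logistic instance in which a written exam needs at least $2^{b-3}$ questions to match the best oral exam with budget $b$.*

*Proof.* Use two abilities, $0$ and $1$, and let the utility be the probability of a correct verdict. Any two success probabilities in $(0,1)$ that increase with ability can be realized by a question.

Let $M=2^{b-1}-1$ and $\kappa=\frac34 2^M$. There are $b-1$ opening questions. For $0\le i\le b-2$, opening question $i$ has odds $2^{-2^i}$ at ability $1$ and $4^{-2^i}$ at ability $0$. Read their answers as a binary number $x\in\{0,\dots,M\}$. Choose the prior so that, for a constant $C>0$,
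$$\Pr(a=1,x)=C2^{-x},\qquad \Pr(a=0,x)=C\kappa4^{-x}.$$
Given only $x$, passing is strictly best when $x=M$, and failing is strictly best otherwise. Let $U$ be the utility of this rule.

Add follow-up questions $j=0,\dots,M-1$. Question $j$ is answered correctly with probability $\delta2^j$ at ability $1$ and $\delta4^j/(2\kappa)$ at ability $0$. At an outcome $x<M$, passing the students who answer question $j$ correctly changes the utility by
$$C\delta\big(2^{j-x}-\tfrac12 4^{j-x}\big). \tag{4}$$
The oral exam that asks the opening questions and then follow-up $x$, if $x<M$, thus attains $U+MC\delta/2$.

Now let $\delta\to0$. A written exam that omits an opening question confuses $x=M$ with a smaller value, so its utility stays below $U$ by a constant. Consider a written exam with all the opening questions and $N$ follow-ups. If $x=M$, or if no follow-up is right, the best verdict is unchanged. Two or more right follow-ups have probability $O(\delta^2)$. For fixed $j$, expression (4) is positive only when $x\ge j$, and its positive values sum to less than $2C\delta$. The utility is therefore at most $U+2NC\delta+O(\delta^2)$.

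For small $\delta$, matching the oral exam requires $N\ge M/4$, and so at least $b-1+M/4\ge2^{b-3}$ questions. □

The difference in utility here is tiny. The theorem rules out exact matching, and leaves approximate matching open.

## 6. Richer Decisions and Budgets

### Grades

Suppose that there are cuts $c_1<\dots<c_K$, and that the exam awards a grade in $\{0,\dots,K\}$. A student deserves a grade of at least $k$ when $\omega\ge c_k$.

**Theorem 11.** *For every oral exam with budget $b$, there is a written exam with at most $2bK$ questions and randomized scoring with the following property. For every $k$, its verdict "grade at least $k$" dominates the corresponding verdict of the oral exam at $c_k$.*

*Proof.* Let $\pi_k(\omega)$ be the probability that the oral exam awards at least $k$. Apply Theorem 8 for each $k$. Two consecutive windows together contain at most $2b$ real questions, so the union $A$ of all these windows has at most $2bK$. By Claim 6, $\pi_k$ is dominated at $c_k$ by a rule $w+\xi<\lambda_k$ on $A$. Let $\rho_k$ be the pass probability of this rule.

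Suppose that $\lambda_k<\lambda_{k+1}$. Then $\rho_k\le\rho_{k+1}$, while $\pi_{k+1}\le\pi_k$. Below $c_k$ we have $\rho_{k+1}\le\pi_{k+1}\le\pi_k$, and from $c_k$ on we have $\rho_{k+1}\ge\rho_k\ge\pi_k$. So $\rho_{k+1}$ dominates $\pi_k$ at $c_k$. Symmetrically, $\rho_k$ dominates $\pi_{k+1}$ at $c_{k+1}$. We may therefore exchange the two values, and so arrange that $\lambda_1\ge\dots\ge\lambda_K$.

Draw a single $\xi$, and award as the grade the number of indices $k$ with $w+\xi<\lambda_k$. □

### Quotas and Costs

Munie and Shoham allow questions to have different costs. Exams may also limit the number of questions from each subject. For simple networks with threshold utility, we can handle both restrictions with weaker constants. Let $V(A)$ be the expected utility of the written exam $A$ under its best scoring rule, and let passing be correct when $S\ge k$.

We use the theorem of Jogdeo and Samuels (1968) that the median of a sum of independent bits is the floor or the ceiling of its mean. By the median we mean the largest integer that the sum reaches with probability at least $1/2$.

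**Claim 12.** *Let $i,j_1,\dots,j_4$ be distinct questions outside $A$, with each $p_{j_r}$ lying between $p_i$ and $1/2$. Then $V(A+i)\le V(A\cup\{j_1,\dots,j_4\})$.*

*Proof.* By symmetry, assume $p_i\le1/2$. For $0\le r\le4$, let $A_r=A\cup\{i,j_1,\dots,j_r\}$, and let $\mu_r$ be the median number of right answers outside $A_r$. From $r=0$ to $r=4$ the mean falls by at most $2$, so $\mu_0-\mu_4<4$. Hence $\mu_r\le\mu_{r+1}$ for some $r$.

An optimal pass mark for $A_r$ is $t=k-\mu_r$. Keep this mark and replace $i$ by $j=j_{r+1}$. The verdict changes only if $A_r-i$ contains exactly $t-1$ right answers and $X_i\ne X_j$. In that case, passing is correct exactly when at least $\mu_r$ answers outside $A_{r+1}$ are right. This has some probability $\rho\ge1/2$. The utility changes by
$$(p_j-p_i)\,P(A_r-i\text{ has }t-1\text{ right answers})\,(2\rho-1)\ge0 .$$
Thus $V(A+i)\le V(A_r)\le V(A_{r+1}-i)\le V(A\cup\{j_1,\dots,j_4\})$. □

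**Theorem 13.** *Consider a simple network with threshold utility.*

- *If the questions are partitioned into groups with quotas $b_g$, then a written exam with at most $8b_g$ questions from each group $g$ is at least as good as every oral exam that obeys the quotas.*
- *If questions have arbitrary positive costs, then a written exam of cost at most $(16\lceil\log_2n\rceil+1)B$ is at least as good as every oral exam that never spends more than $B$.*

*In both cases the set of questions does not depend on the threshold.*

*Proof.* Split each group into the questions with $p_i\le1/2$ and those with $p_i>1/2$. Sort each list by increasing distance from $1/2$. Let $L$ contain the first $4b_g$ questions of both lists of each group $g$, taking the whole list if it is shorter.

We show by induction on $\sum_gb_g$ that, for every integer threshold $k$, no oral exam has utility above $V(L)$. It suffices to treat deterministic exams, and the statement is clear for an exam that asks nothing.

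Suppose that the first question is $i$, from group $g$. Either answer leaves a simple network on the other questions, with quota $b_g-1$ and threshold $k$ or $k-1$. The construction gives the same set $L'$ in both cases. By induction, the exam has utility at most $V(L'+i)$. If $i\in L$, then $L'+i\subseteq L$. Otherwise $L\setminus L'$ contains four questions that precede $i$ in its list, and Claim 12 gives $V(L'+i)\le V(L)$.

For costs, questions that cost more than $B$ form a group with quota zero. For $0\le g<\lceil\log_2n\rceil$, the questions with cost in $(B/2^{g+1},B/2^g]$ form a group with quota $2^{g+1}$. Each such group contributes at most $16B$ to the cost of $L$. The remaining questions form a group with quota $n$, and together they cost at most $B$. □

## 7. The Multiagent Case

### Multiple Professors

In the committee model of Munie and Shoham, each of $m$ professors has a copy of every question and an integer budget $b/m$. The professors are divided into committees, which examine the student adaptively and pool their observations at the end. On general networks, the choice of committees can have nearly the largest possible effect.

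Suppose that all the copies together form a Rasch network. This holds, for example, in the model of Linacre (1989), where the log-odds equal ability minus the question's difficulty minus the professor's severity.

**Corollary 14.** *A fixed list of at most $2b-1$ question–professor pairs is at least as good as every committee structure with total budget $b$. If all copies of each question have the same parameter, no professor needs more than $2b/m$ questions.*

*Proof.* Running the committees one after another gives an oral exam with budget $b$, so Theorem 8 applies. For the second statement, list the chosen copies so that copies of the same question are adjacent, and deal them to the professors in rotation. No question occurs more than $m$ times, so no professor receives it twice. Each professor receives at most $\lceil(2b-1)/m\rceil\le2b/m$ questions. □

### Multiple Students

Let the students be drawn independently from one network, and add their utilities. Giving all of them the same written exam is fair in the sense of Munie and Shoham.

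**Corollary 15.** *One written exam of at most $2b-1$ questions, given to every student, is at least as good as any scheme, fair or not, that asks each student at most $b$ questions.*

*Proof.* The other students' answers are independent of any given student. From that student's point of view, the scheme is therefore a randomized oral exam with budget $b$. By Theorem 8, the best $(b,b)$-window is at least as good, and it is the same for all students. □

## 8. Summary

For pass/fail decisions on independent topics or under the Rasch model, a written exam needs exactly $2b-1$ questions in the worst case to match an oral exam of $b$ questions. The comparison holds for every level of student, and the optimal written exam can be computed exactly. Both facts come from one imaginary experiment that reproduces every oral exam and whose best decision rules are written exams.

Our budgets bound the length of every examination. The results do not cover exams that are short only on average. It remains open whether the logarithm in Theorem 13 can be removed, how far the factor of two falls when every difficulty is in plentiful supply, and whether the optimal oral exam can be computed efficiently.
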